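# A Short Proof of the Chi-Square Limits of the De-biased Deviance Difference, with Application to Network Localized Granger Causality

Claude

*Autonomous unpublished manuscript*

## Abstract

Network Localized Granger Causality (NLGC) tests for directed links among latent cortical sources using a de-biased deviance difference. Its main theorem states that this statistic is asymptotically central chi-square when a link is absent, and non-central chi-square under local alternatives. Here, we give a short and self-contained proof. The gradient of the de-biased log-likelihood is exactly quadratic in the Newton step, so both estimators can be replaced by a single fixed point. At that point, diagonalizing a Gaussian quadratic form gives both limits at once. Like the original argument, ours concerns a stable model of fixed dimension with non-singular measurement noise and Fisher information. It requires an estimation error of $o_{\mathbb P}(T^{-1/3})$ from $T$ samples, a weaker condition than the rate used originally. We also verify this condition for $\ell_1$-regularized estimators with penalty weight $o_{\mathbb P}(T^{2/3})$, computed over a compact neighborhood in which the parameter is identifiable.

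**Keywords:** Granger causality, de-biased deviance, state-space models, Newton decrement, statistical inference

---

## 1. Introduction

Granger causal (GC) inference compares a full model, which allows one time series to influence another, with a reduced model, which does not. In magnetoencephalography (MEG), the time series of interest are seen only through noisy linear mixtures. Soleimani et al. (2022) therefore model them as a latent vector autoregressive (VAR) process and fit both models by $\ell_1$-regularized maximum likelihood. Regularization disturbs the classical limits of the likelihood ratio (Wilks, 1938; Davidson and Lever, 1970), so they correct each log-likelihood by a quadratic form in its gradient. Their Theorem 1 states that the correction restores the chi-square limits. Their proof follows Sheikhattar et al. (2018), and the statistic was later adapted to $\ell_2$ regularization by Parra et al. (2024).

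The existing proof is complicated in three ways. First, it constructs an auxiliary de-biased estimator, proves it asymptotically normal, and controls several remainders. Second, it handles the two hypotheses separately, and passes to the difference of two dependent deviances by appealing to results of Wilks and Wald and to a non-central Cochran theorem. Third, it applies limit theorems for independent variables to the derivatives of the one-step log-likelihoods. These derivatives involve past observations and are in general dependent, even though the innovations are independent, so this step needs an additional argument.

The closest other work is that of Dufour and Tuvaandorj (2025), whose likelihood-ratio-type $C(\alpha)$ statistic includes the de-biased deviance difference as a special case. By expanding both the likelihood and the score, they reduce it to a score statistic at the true parameter. Their Theorem 4.1 gives the null limit for root-$T$ consistent estimators and general criterion functions. It takes the two expansions, the normality of the score, and the convergence of the Hessian as assumptions.

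In this paper, we obtain the same reduction from one exact identity, and we prove the required probabilistic facts directly from the model. The result covers the null hypothesis and local alternatives for a stable model of fixed dimension, with non-singular measurement noise and Fisher information, and for any estimators with error $o_{\mathbb P}(T^{-1/3})$. Apart from calculus, linear algebra, and the elementary rules of weak convergence, the only tool is Lyapunov's central limit theorem (CLT) for independent variables.

## 2. Results

### 2.1. Overview of the Proof

Let $\ell$ be the log-likelihood, with gradient $\dot\ell$ and Hessian $\ddot\ell$. The test statistic is the difference, between the fitted full and reduced models, of the quantity

$$\Psi:=2\ell-\dot\ell^\top\ddot\ell^{-1}\dot\ell .$$

Write $\mathbf d:=\ddot\ell^{-1}\dot\ell$ for the Newton step (up to sign), and $\partial_{\mathbf u}$ for the derivative in a direction $\mathbf u$. Wherever the Hessian is invertible, the product rule gives

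$$\partial_{\mathbf u}\Psi=2\mathbf u^\top\dot\ell-2(\ddot\ell\,\mathbf u)^\top\ddot\ell^{-1}\dot\ell+\mathbf d^\top(\partial_{\mathbf u}\ddot\ell)\,\mathbf d=\mathbf d^\top(\partial_{\mathbf u}\ddot\ell)\,\mathbf d. \tag{1}$$

Within a small distance $\rho\ge T^{-1/2}$ of the null parameter, $\mathbf d$ has order $\rho$ and the third derivatives have order $T$. Thus $\Psi$ varies by only $O_{\mathbb P}(T\rho^3)$, and both estimators may be replaced by the null parameter itself. The two log-likelihoods then cancel, leaving a score statistic of the type introduced by Rao (1948).

To find the distribution of the score, we treat the whole recording as one Gaussian vector. Each directional derivative of $\ell$ is a quadratic form in that vector plus a constant. After diagonalization, it is a sum of independent variables under either hypothesis.

The formal statement is in Section 4, and its complete proof is in Appendices A and B.

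### 2.2. An Illustrative Example

Consider a linear regression, $\ell(\theta)=-\frac12\|\mathbf y-\mathbf X\theta\|^2$, where $\mathbf X$ has full column rank. Let $\Pi$ be the orthogonal projection onto the range of $\mathbf X$. Then

$$\Psi(\theta)=-\|\mathbf y-\mathbf X\theta\|^2+\|\Pi(\mathbf y-\mathbf X\theta)\|^2=-\|\mathbf y-\Pi\mathbf y\|^2 .$$

Here $\Psi$ is constant, so the de-biased statistic equals the classical deviance difference whichever estimators are used. Eq. (1) measures the departure from this behavior for a general likelihood.

## 3. Discussion and Concluding Remarks

Compared with Soleimani et al. (2022), the proof needs no auxiliary estimator, no limit distribution for any estimator, no Wilks or Cochran theorem, and no second argument for the alternative. It also settles the dependence across time without martingale limit theorems, ergodic theorems, or stability of the Kalman filter. Compared with Dufour and Tuvaandorj (2025), Eq. (1) replaces the two expansions and their recombination. It also gives a cubic error bound, which is why estimators slower than root-$T$ are allowed.

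The ingredients have classical origins. The correction $-\dot\ell^\top\ddot\ell^{-1}\dot\ell$ is the squared Newton decrement, a familiar estimate of twice the optimality gap (Boyd and Vandenberghe, 2004, Section 9.5). Treating Gaussian scores as quadratic forms is standard; see Chong and Mies (2025) for a recent example. Comparison with circulant matrices is reviewed by Gray (2006), and the information formula in Eq. (5) is due to Whittle (1953). Our contribution is the use of Eq. (1) and the assembly of these tools into a short, complete proof.

The result shares the limitations of the original argument. The dimensions are fixed as $T\to\infty$, and the non-central limit refers to local alternatives. Non-singularity of the Fisher information is a real restriction, especially when sources outnumber sensors, and we do not verify it for any particular lead field. We also do not claim that cross-validation selects penalty weights in the range covered by Proposition 1.

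## 4. Theory and Methods

### 4.1. Main Problem Formulation

Consider $N$ sensors and $M$ cortical patches with $r$ components each. The observations $\mathbf y_t\in\mathbb R^N$ and sources $\mathbf x_t\in\mathbb R^{rM}$ satisfy

$$\mathbf y_t=\mathbf C\mathbf x_t+\mathbf n_t,\qquad \mathbf x_t=\sum_{k=1}^K\mathbf A_k\mathbf x_{t-k}+\mathbf w_t .$$

The noise vectors $\mathbf n_t\sim\mathcal N(\mathbf 0,\mathbf R)$ and $\mathbf w_t\sim\mathcal N(\mathbf 0,\mathbf Q)$ are all independent. The matrices $\mathbf C$ and $\mathbf R$ are known, and $\mathbf Q$ is diagonal. The parameter $\theta$ lists the vector $\mathbf a$ of VAR coefficients and the diagonal of $\mathbf Q$. Stacking $K$ consecutive source vectors gives

$$\mathbf y_t=\widetilde{\mathbf C}\widetilde{\mathbf x}_t+\mathbf n_t,\qquad \widetilde{\mathbf x}_t=\widetilde{\mathbf A}\widetilde{\mathbf x}_{t-1}+\widetilde{\mathbf w}_t, \tag{2}$$

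where $\widetilde{\mathbf A}$ is the companion matrix, $\widetilde{\mathbf C}=[\mathbf C,\mathbf 0]$, and $\widetilde{\mathbf w}_t$ has covariance $\widetilde{\mathbf Q}=\operatorname{diag}(\mathbf Q,\mathbf 0)$.

Let $\Omega$ be the open set of parameters for which $\mathbf Q\succ0$ and $\widetilde{\mathbf A}$ has spectral radius less than one. The first state $\widetilde{\mathbf x}_1\sim\mathcal N(\mathbf 0,\mathbf P(\theta))$ is independent of the measurement noise and of the later process noise. Its covariance $\mathbf P$ may be any smooth positive semi-definite function on $\Omega$. This includes the stationary start and the start from rest.

To test a link $(j\mapsto i)$, write $\theta=(\theta_0,\theta_1)$, where $\theta_1$ contains the $M^{\mathsf d}=Kr^2$ coefficients from patch $j$ to patch $i$. The full and reduced log-likelihoods are

$$\ell(\theta):=\log p(\mathbf y_{1:T};\theta),\qquad \ell^{\mathsf r}(\theta_0):=\ell(\theta_0,\mathbf 0).$$

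Let $\mathcal B:=-\dot\ell^\top\ddot\ell^{-1}\dot\ell$, so that $\Psi=2\ell+\mathcal B$, and define $\mathcal B^{\mathsf r}$ and $\Psi^{\mathsf r}$ from $\ell^{\mathsf r}$ in the same way. Each model is thus differentiated with respect to its own free parameters. Given estimators $\widehat\theta^{\mathsf f}$ and $\widehat\theta^{\mathsf r}=(\widehat\theta^{\mathsf r}_0,\mathbf 0)$, the de-biased deviance difference is

$$\mathcal D^{db}:=2\big(\ell(\widehat\theta^{\mathsf f})-\ell(\widehat\theta^{\mathsf r})\big)-\mathcal B^{\mathsf r}(\widehat\theta^{\mathsf r}_0)+\mathcal B(\widehat\theta^{\mathsf f})=\Psi(\widehat\theta^{\mathsf f})-\Psi^{\mathsf r}(\widehat\theta^{\mathsf r}_0). \tag{3}$$

It may be defined arbitrarily when either Hessian is singular, since the proof shows that this event has vanishing probability.

### 4.2. Hypotheses and Assumptions

Fix $\theta^*=(\theta_0^*,\mathbf 0)$ and $\delta\in\mathbb R^{M^{\mathsf d}}$. The recording of length $T$ is generated with parameter

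$$\theta^*+\mathbf h/\sqrt T,\qquad \mathbf h:=(\mathbf 0,\delta). \tag{4}$$

The null hypothesis $H_0$ is $\delta=\mathbf 0$. The alternative $H_1$ is $\delta\neq\mathbf 0$, which is the sequence of local alternatives in Appendix B of Soleimani et al. (2022). All probabilities refer to Eq. (4).

Define the sensor spectrum

$$\mathbf F_\theta(\omega):=\mathbf R+\widetilde{\mathbf C}(\mathbf I-e^{-\mathrm i\omega}\widetilde{\mathbf A})^{-1}\widetilde{\mathbf Q}\,(\mathbf I-e^{\mathrm i\omega}\widetilde{\mathbf A}^\top)^{-1}\widetilde{\mathbf C}^\top ,$$

and the symmetric positive semi-definite matrix $\mathcal I$ by

$$\mathbf u^\top\mathcal I\,\mathbf v:=\frac1{4\pi}\int_0^{2\pi}\operatorname{tr}\big[\mathbf F^{-1}(\partial_{\mathbf u}\mathbf F)\,\mathbf F^{-1}(\partial_{\mathbf v}\mathbf F)\big]\Big|_{\theta=\theta^*}\,d\omega. \tag{5}$$

Appendix A shows that $\mathcal I$ is the limiting Fisher information per sample. We assume the following.

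- **(C1)** $\mathbf R\succ0$ and $\theta^*\in\Omega$.
- **(C2)** $\mathcal I$ is non-singular.
- **(C3)** $\|\widehat\theta^{\mathsf f}-\theta^*\|$ and $\|\widehat\theta^{\mathsf r}-\theta^*\|$ are $o_{\mathbb P}(T^{-1/3})$.

*Remark 1.* **(Relation to the Original Statement)** Soleimani et al. (2022) list no assumptions in their theorem, but their argument relies on each of these. They work with a stationary model, invert $\mathbf R$ and $\mathbf Q$ in their Eqs. (A.2) and (A.3), and invert $\mathcal I$ in their Eq. (B.10). After their Eq. (B.5), they use consistency with the rate $\|\widehat\theta-\theta\|^3=o_{\mathbb P}(T^{-3/2})$, which implies (C3).

### 4.3. Asymptotic Characterization of the Test Statistic

Partition $\mathcal I$ according to $(\theta_0,\theta_1)$, and let $\overline{\mathcal I}:=\mathcal I_{11}-\mathcal I_{10}\mathcal I_{00}^{-1}\mathcal I_{01}$.

**Theorem 1.** *Under (C1)–(C3), as $T\to\infty$,*

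$$[\mathcal D^{db}\,|\,H_0]\xrightarrow{d}\chi^2(M^{\mathsf d}),\qquad[\mathcal D^{db}\,|\,H_1]\xrightarrow{d}\chi^2(M^{\mathsf d},\nu),$$

*where the non-centrality parameter is $\nu=\delta^\top\overline{\mathcal I}\,\delta$.*

*Proof.* See Appendix B. ∎

The degrees of freedom and the non-centrality parameter are those of the original theorem. The next statement is a supplement, which the proof of Theorem 1 does not use. It derives (C3) for the regularized estimators of NLGC.

**Proposition 1.** *Assume (C1) and (C2). Let the full and reduced criteria be $\ell-\lambda\|\mathbf a\|_1$ and $\ell^{\mathsf r}-\lambda'\|\mathbf a\|_1$, with non-negative and possibly data-dependent weights $\lambda,\lambda'=o_{\mathbb P}(T^{2/3})$. Then (C3) holds in each of the following cases:*

*(i) The estimators are local maximizers of their criteria and converge to $\theta^*$ in probability.*

*(ii) The estimators maximize their criteria over $\Theta$ and $\Theta\cap\{\theta_1=\mathbf 0\}$, respectively, where $\Theta\subset\Omega$ is a compact neighborhood of $\theta^*$ in which no other point has the spectrum $\mathbf F_{\theta^*}$.*

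*Proof.* See Appendix C. ∎

## References

Boyd, S., Vandenberghe, L., 2004. Convex Optimization. Cambridge University Press.

Chong, C.H., Mies, F., 2025. Likelihood asymptotics of stationary Gaussian arrays. arXiv:2502.09229.

Davidson, R.R., Lever, W.E., 1970. The limiting distribution of the likelihood ratio statistic under a class of local alternatives. Sankhyā, Series A 32, 209–224.

Dufour, J.-M., Tuvaandorj, P., 2025. Mixed LR-$C(\alpha)$-type tests for irregular hypotheses, general criterion functions and misspecified models. arXiv:2510.17070.

Gray, R.M., 2006. Toeplitz and circulant matrices: A review. Foundations and Trends in Communications and Information Theory 2, 155–239.

Parra, L.C., et al., 2024. VARX Granger analysis: Modeling, inference, and applications. arXiv:2404.10834.

Rao, C.R., 1948. Large sample tests of statistical hypotheses concerning several parameters with applications to problems of estimation. Proceedings of the Cambridge Philosophical Society 44, 50–57.

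Sheikhattar, A., Miran, S., Liu, J., Fritz, J.B., Shamma, S.A., Kanold, P.O., Babadi, B., 2018. Extracting neuronal functional network dynamics via adaptive Granger causality analysis. Proceedings of the National Academy of Sciences 115, E3869–E3878.

Soleimani, B., Das, P., Karunathilake, I.M.D., Kuchinsky, S.E., Simon, J.Z., Babadi, B., 2022. NLGC: Network localized Granger causality with application to MEG directional functional connectivity analysis. NeuroImage 260, 119496.

Wald, A., 1949. Note on the consistency of the maximum likelihood estimate. The Annals of Mathematical Statistics 20, 595–601.

Whittle, P., 1953. The analysis of multiple stationary time series. Journal of the Royal Statistical Society, Series B 15, 125–139.

Wilks, S.S., 1938. The large-sample distribution of the likelihood ratio for testing composite hypotheses. The Annals of Mathematical Statistics 9, 60–62.

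## Appendix A. Properties of the Likelihood

Throughout, (C1) and (C2) hold, and matrix norms are operator norms.

### Appendix A.1. Covariance of the Observations

Stack the observations into $\mathbf Y\in\mathbb R^{NT}$, and let $\mathbf S$ be the $T\times T$ lower shift matrix. Solving Eq. (2) shows that, under a parameter $\theta$, the vector $\mathbf Y$ is centered Gaussian with covariance

$$\Sigma(\theta)=\mathbf I\otimes\mathbf R+(\mathbf I\otimes\widetilde{\mathbf C})\,\mathbf G\mathbf W\mathbf G^\top(\mathbf I\otimes\widetilde{\mathbf C})^\top, \tag{A.1}$$

where $\mathbf G:=(\mathbf I-\mathbf S\otimes\widetilde{\mathbf A})^{-1}$ and $\mathbf W:=\operatorname{diag}(\mathbf P,\widetilde{\mathbf Q},\dots,\widetilde{\mathbf Q})$.

**Lemma 1.** *(i) On each compact subset of $\Omega$, the matrices $\Sigma$, $\Sigma^{-1}$, and their derivatives of any fixed order are bounded uniformly in $T$.*

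*(ii) Consider a fixed product of factors of the form $\Sigma$, $\Sigma^{-1}$, or $\partial_{\mathbf u}\Sigma$, each evaluated at a fixed point of $\Omega$. Its trace divided by $T$ converges to the average over $\omega\in[0,2\pi]$ of the trace of the same product with $\mathbf F$ in place of $\Sigma$.*

*Proof.* (i) We have $\|\Sigma^{-1}\|\le\|\mathbf R^{-1}\|$ and $\|\mathbf G\|\le\sum_{k\ge0}\|\widetilde{\mathbf A}^k\|$. The series is locally bounded on $\Omega$, because near any point some fixed power of $\widetilde{\mathbf A}$ has norm at most $1/2$. Now apply the product rule and $\partial(\mathbf X^{-1})=-\mathbf X^{-1}(\partial\mathbf X)\mathbf X^{-1}$. Each derivative becomes a fixed sum of products of $\Sigma^{-1}$, $\mathbf G$, $\mathbf W$, $\mathbf I\otimes\widetilde{\mathbf C}$, derivatives of $\mathbf W$ and $\mathbf S\otimes\widetilde{\mathbf A}$, and their transposes. All of these factors are bounded.

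(ii) In Eq. (A.1), replace $\mathbf S$ by the cyclic shift and $\mathbf P$ by $\widetilde{\mathbf Q}$. The bounds in (i) still hold. The matrices $\mathbf S\otimes\widetilde{\mathbf A}$, $\mathbf W$, and their derivatives each change in one block, hence by a matrix of bounded rank. Sums, products, and inverses inherit this property, since

$$\mathbf X\mathbf Z-\mathbf X'\mathbf Z'=(\mathbf X-\mathbf X')\mathbf Z+\mathbf X'(\mathbf Z-\mathbf Z'),\qquad \mathbf X^{-1}-\mathbf X'^{-1}=\mathbf X^{-1}(\mathbf X'-\mathbf X)\mathbf X'^{-1}.$$

The given product therefore changes by a matrix of bounded rank and bounded norm, so its trace changes by $O(1)$. The discrete Fourier transform diagonalizes the cyclic shift. For every $\theta$, it turns the modified $\Sigma$ into the block-diagonal matrix with blocks $\mathbf F_\theta(2\pi t/T)$, $t=1,\dots,T$. The modified trace divided by $T$ is thus a Riemann sum for the stated average. ∎

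### Appendix A.2. Derivatives of the Log-Likelihood

**Lemma 2.** *Under Eq. (4):*

*(i) $T^{-1/2}\dot\ell(\theta^*)\xrightarrow{d}\mathcal N(\mathcal I\mathbf h,\mathcal I)$.*

*(ii) $-T^{-1}\ddot\ell(\theta^*)\xrightarrow{p}\mathcal I$.*

*(iii) For each compact subset of $\Omega$ there is a constant $c$ such that, with probability tending to one, all partial derivatives of $\ell$ of orders one to three are bounded by $cT$ on that set.*

*Proof.* Up to a constant, $2\ell=-\log\det\Sigma-\mathbf Y^\top\Sigma^{-1}\mathbf Y$. With $\mathbf V_{\mathbf u}:=\frac12\Sigma^{-1}(\partial_{\mathbf u}\Sigma)\Sigma^{-1}$, differentiation gives

$$\partial_{\mathbf u}\ell=\operatorname{tr}\big[\mathbf V_{\mathbf u}(\mathbf Y\mathbf Y^\top-\Sigma)\big],\qquad \partial_{\mathbf v}\partial_{\mathbf u}\ell=\operatorname{tr}\big[(\partial_{\mathbf v}\mathbf V_{\mathbf u})(\mathbf Y\mathbf Y^\top-\Sigma)\big]-\operatorname{tr}\big[\mathbf V_{\mathbf u}\,\partial_{\mathbf v}\Sigma\big]. \tag{A.2}$$

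Below, matrices without an argument are evaluated at $\theta^*$. Let $\Gamma:=\Sigma(\theta^*+\mathbf h/\sqrt T)$ be the true covariance of $\mathbf Y$. By Lemma 1,

$$\Gamma=\Sigma+T^{-1/2}\partial_{\mathbf h}\Sigma+O(T^{-1}),\qquad T^{-1}\operatorname{tr}[\mathbf V_{\mathbf u}\,\partial_{\mathbf v}\Sigma]\to\mathbf u^\top\mathcal I\,\mathbf v. \tag{A.3}$$

Let $\mathbf V$ be any deterministic symmetric matrix with norm bounded in $T$. The eigenvalues $\mu_k$ of $\Gamma^{1/2}\mathbf V\Gamma^{1/2}$ are then uniformly bounded. The coordinates $\xi_k$ of $\Gamma^{-1/2}\mathbf Y$ in an orthonormal eigenbasis are independent standard normal variables, and

$$\operatorname{tr}\big[\mathbf V(\mathbf Y\mathbf Y^\top-\Sigma)\big]=\sum_{k=1}^{NT}\mu_k(\xi_k^2-1)+\operatorname{tr}\big[\mathbf V(\Gamma-\Sigma)\big]=O_{\mathbb P}(\sqrt T). \tag{A.4}$$

The last bound holds because the sum is centered with variance $2\sum_k\mu_k^2=O(T)$, and $\|\Gamma-\Sigma\|=O(T^{-1/2})$.

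(i) Take $\mathbf V=\mathbf V_{\mathbf u}$ with $\mathbf u\ne\mathbf 0$. By Eqs. (A.2)–(A.4), the mean and variance of $T^{-1/2}\partial_{\mathbf u}\ell(\theta^*)$ are, respectively,

$$T^{-1}\operatorname{tr}[\mathbf V_{\mathbf u}\,\partial_{\mathbf h}\Sigma]+o(1)\to\mathbf u^\top\mathcal I\,\mathbf h,$$

$$2T^{-1}\operatorname{tr}\big[(\mathbf V_{\mathbf u}\Gamma)^2\big]=T^{-1}\operatorname{tr}[\mathbf V_{\mathbf u}\,\partial_{\mathbf u}\Sigma]+o(1)\to\mathbf u^\top\mathcal I\,\mathbf u .$$

For $\mathbf h=\mathbf 0$, this identifies $\mathcal I$ as the limiting Fisher information per sample.

Lyapunov's CLT states that sums of independent centered variables converge to $\mathcal N(0,s^2)$ if their total variance tends to $s^2>0$ and the sum of their third absolute moments tends to zero. For the variables $T^{-1/2}\mu_k(\xi_k^2-1)$, the latter sum is $O(T^{-1/2})$. Since $\mathbf u$ is arbitrary, the Cramér–Wold device gives (i).

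(ii) In the second formula of Eq. (A.2), the first term is $O_{\mathbb P}(\sqrt T)$ by Eq. (A.4). The remaining trace, divided by $T$, tends to $\mathbf u^\top\mathcal I\,\mathbf v$ by Eq. (A.3).

(iii) By Eq. (A.2) and Lemma 1(i), each such derivative has the form $\mathbf Y^\top\mathbf X\mathbf Y+\operatorname{tr}\mathbf Z$, where the $NT\times NT$ matrices $\mathbf X$ and $\mathbf Z$ are uniformly bounded on the compact set. Eq. (A.4) with $\mathbf V=\mathbf I$ gives $\|\mathbf Y\|^2=\operatorname{tr}\Sigma+O_{\mathbb P}(\sqrt T)$, and $\operatorname{tr}\Sigma=O(T)$. ∎

## Appendix B. Proof of Theorem 1

### Reduction to a Common Point

By (C3), there are deterministic radii $\rho=\rho_T$, with $T^{-1/2}\le\rho=o(T^{-1/3})$, such that both estimators lie in the ball $\|\theta-\theta^*\|\le\rho$ with probability tending to one. Lemma 2 and the mean value theorem give, uniformly on this ball,

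$$-T^{-1}\ddot\ell=\mathcal I+o_{\mathbb P}(1),\qquad \dot\ell=O_{\mathbb P}(\sqrt T+T\rho)=O_{\mathbb P}(T\rho).$$

Since $\mathcal I\succ0$, the Hessian is invertible on the whole ball with probability tending to one, and $\mathbf d=\ddot\ell^{-1}\dot\ell=O_{\mathbb P}(\rho)$ uniformly. By Eq. (1) and Lemma 2(iii), the gradient of $\Psi$ is uniformly $O_{\mathbb P}(T\rho^2)$ there. Hence

$$\Psi(\widehat\theta^{\mathsf f})-\Psi(\theta^*)=O_{\mathbb P}(T\rho^3)=o_{\mathbb P}(1).$$

The same argument applies to $\Psi^{\mathsf r}$, because the derivatives of $\ell^{\mathsf r}$ are among those of $\ell$ and $\mathcal I_{00}\succ0$. Since $\ell(\theta^*)=\ell^{\mathsf r}(\theta_0^*)$, Eq. (3) becomes

$$\mathcal D^{db}=\mathcal B(\theta^*)-\mathcal B^{\mathsf r}(\theta_0^*)+o_{\mathbb P}(1). \tag{B.1}$$

### Null and Alternative Hypotheses

Let $\mathbf z=(\mathbf z_0,\mathbf z_1)\sim\mathcal N(\mathcal I\mathbf h,\mathcal I)$ and $\overline{\mathbf z}:=\mathbf z_1-\mathcal I_{10}\mathcal I_{00}^{-1}\mathbf z_0$. By Eq. (B.1), Lemma 2, and the continuous mapping theorem,

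$$\mathcal D^{db}\xrightarrow{d}\mathbf z^\top\mathcal I^{-1}\mathbf z-\mathbf z_0^\top\mathcal I_{00}^{-1}\mathbf z_0=\overline{\mathbf z}^\top\,\overline{\mathcal I}^{-1}\,\overline{\mathbf z},$$

where the equality is block inversion. Since $\mathbf h=(\mathbf 0,\delta)$, the vector $\overline{\mathbf z}$ has mean $\overline{\mathcal I}\delta$ and covariance $\overline{\mathcal I}$. The limit is therefore the squared norm of an $\mathcal N(\overline{\mathcal I}^{1/2}\delta,\mathbf I)$ vector in $\mathbb R^{M^{\mathsf d}}$, whose distribution is $\chi^2(M^{\mathsf d},\delta^\top\overline{\mathcal I}\delta)$. The cases $\delta=\mathbf 0$ and $\delta\neq\mathbf 0$ are the two assertions of the theorem. ∎

## Appendix C. Proof of Proposition 1

### Local Maximizers

The penalty is $\lambda$-Lipschitz in each coordinate, so $\|\dot\ell(\widehat\theta^{\mathsf f})\|_\infty\le\lambda$ at a local maximizer. Integrate the Hessian along the segment from $\theta^*$ to $\widehat\theta^{\mathsf f}$. By consistency and Lemma 2(ii)–(iii),

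$$\dot\ell(\theta^*)-\dot\ell(\widehat\theta^{\mathsf f})=T\big(\mathcal I+o_{\mathbb P}(1)\big)(\widehat\theta^{\mathsf f}-\theta^*).$$

The left side is $o_{\mathbb P}(T^{2/3})$ by Lemma 2(i) and the condition on $\lambda$. Hence $\widehat\theta^{\mathsf f}-\theta^*=o_{\mathbb P}(T^{-1/3})$. The same argument with $\ell^{\mathsf r}$, $\lambda'$, and $\mathcal I_{00}$ handles the reduced model. This proves case (i).

### Global Maximizers

We establish consistency by a covering argument in the manner of Wald (1949). Fix $\theta\in\Theta\setminus\{\theta^*\}$, and write $\Sigma:=\Sigma(\theta^*)$ and $\Sigma':=\Sigma(\theta)$. Let $\beta_k$ be the eigenvalues of $\Sigma'^{-1/2}\Sigma\,\Sigma'^{-1/2}$. Then

$$2\big(\ell(\theta)-\ell(\theta^*)\big)=\operatorname{tr}\big[(\Sigma^{-1}-\Sigma'^{-1})(\mathbf Y\mathbf Y^\top-\Sigma)\big]-\sum_k(\beta_k-1-\log\beta_k).$$

The trace is $O_{\mathbb P}(\sqrt T)$ by Eq. (A.4). By Lemma 1(i), the $\beta_k$ lie in a fixed compact subinterval of $(0,\infty)$ and $\|\Sigma'\|$ is bounded. Thus there are constants $c_1,c_2>0$ with

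$$\sum_k(\beta_k-1-\log\beta_k)\ge c_1\sum_k(\beta_k-1)^2\ge c_2\operatorname{tr}\big[(\Sigma-\Sigma')^2\big].$$

By Lemma 1(ii),

$$T^{-1}\operatorname{tr}\big[(\Sigma-\Sigma')^2\big]\to\frac1{2\pi}\int_0^{2\pi}\operatorname{tr}\big[(\mathbf F_{\theta^*}-\mathbf F_\theta)^2\big]\,d\omega .$$

This limit is positive, since the two spectra are continuous, Hermitian, and distinct. Hence there is $\kappa>0$ such that $\ell(\theta)-\ell(\theta^*)\le-2\kappa T$ with probability tending to one. By Lemma 2(iii), the bound $-\kappa T$ then holds throughout a fixed open ball around $\theta$, again with probability tending to one.

For any $\varepsilon>0$, finitely many of these balls cover $\{\theta\in\Theta:\|\theta-\theta^*\|\ge\varepsilon\}$. The penalties are non-negative everywhere and are $o_{\mathbb P}(T)$ at $\theta^*$, which is feasible for both problems. With probability tending to one, neither maximizer lies in this set. Both estimators are therefore consistent. In particular, they are interior local maximizers with probability tending to one, and the argument of case (i) applies. ∎
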